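# Aggregating Credences into Lockean Beliefs: Agenda Conditions and an Accuracy Argument for Linear Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binarizing belief aggregation turns individual credences into collective binary beliefs. On sufficiently interconnected agendas, independent rules with deductively closed outputs are known to be oligarchic under unanimity conditions. We keep universal domain and independence, and replace deductive closure by probabilistic or accuracy-based norms, applied to the worlds that some individual considers possible. We prove three results.

1. On rich agendas, if the group always believes exactly what is sufficiently probable under *some* credence function, then, ties aside, it applies one fixed threshold to one fixed weighted average of the individual credences.
2. For a fixed threshold, and for pooling that preserves unanimity and has only exceptional ties, we find the exact agenda condition for this conclusion to hold at non-extreme credences.
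3. If the group's beliefs are never strictly dominated in accuracy, then on any logically independent issues its *total* deviation from one such rule is bounded by a constant. This constant depends only on the threshold set by the accuracy score, and not on the number of issues or individuals.

## 1 Introduction

An expert panel often receives probabilities from its members and must issue plain verdicts. The study of such procedures is called binarizing belief aggregation [18, 19]; see also [7]. Its central theorems are negative. Suppose that the verdict on each issue depends only on the credences in that issue, that unanimous certainty is respected, and that the verdicts are deductively closed. Wang [18] showed that, on a non-trivial algebra, the group then believes just what all members of a fixed oligarchy are certain of. Wang and Kim [19] determined the agendas on which this and two related results hold, extending work of Dietrich and List [2, 3] on a single agent.

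These theorems do not tell a group which rule to use. Wang and Kim close by raising three topics: norms weaker than deductive closure, procedures that do not reduce to familiar ones, and the accuracy of collective beliefs. The most familiar procedure averages the credences and believes whatever exceeds a threshold. There are many alternatives, such as taking a median, averaging log-odds, or voting on individual beliefs. We show that weak norms single out the weighted average.

Throughout, rules are independent and defined on all profiles, and a world is *live* if some individual gives it positive probability. We prove the following.

1. **The linearity result.** Suppose that the collective beliefs are always the sufficiently probable issues under some probability function on the live worlds. Both the function and the threshold may vary arbitrarily with the profile. On a rich agenda, the rule must then apply a fixed threshold to a fixed linear pool, apart from ties. An agenda is rich if, for example, it contains four logically independent issues.
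2. **Its agenda condition.** Fix the threshold $t\in(0,1)$, and require that the underlying pooling preserve unanimity and have only exceptional ties. Linearity at non-extreme credences is then forced exactly when some issues of probability $t$ can have a singular covariance matrix without any two being perfectly correlated.
3. **The accuracy result.** Drop all reference to a collective credence, and let a true belief gain $1-t$ and a false one lose $t$. Suppose that no other belief set is ever more accurate than the group's in every live world. Then, on any $k$ logically independent issues, the deviations from one linear threshold rule sum to at most a constant depending only on $t$.

The closest precedents concern numerical outputs. McConway [10] and Dietrich and List [1] derive linear pooling by assuming that the collective *probability* of an issue depends only on the individual probabilities of that issue. We assume this only of the binary verdict. Mongin [11] derives linearity from Pareto conditions on atomless probabilities, and Pettigrew [12] argues for it from the expected accuracy of collective credences. The stability of utilitarian aggregation under approximate Pareto conditions is studied in [17].

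For a single agent, the Lockean thesis [6] has been connected to accuracy by Easwaran [4], Easwaran and Fitelson [5], and Rothschild [13]. We use their kind of accuracy score. Wang and Kim [20] develop distance- and utility-based methods that start from a given credence function. Here the collective credence function is derived.

## 2 Binarizing Belief Aggregation and the Lockean Norm

Fix a finite set $W$ of worlds. An *agenda* $\mathcal A$ is a non-empty, complement-closed family of subsets of $W$, called *issues*, that excludes $\emptyset$ and $W$. The *full agenda* contains all other subsets. Issues are *logically independent* if every assignment of truth values to them occurs at some world.

There are $n\ge2$ individuals, forming the set $N$. A *profile* $\vec P=(P_1,\dots,P_n)$ consists of probability functions on $W$. We write $\vec P(A)=(P_1(A),\dots,P_n(A))$, and $V(\vec P)=\bigcup_i\operatorname{supp}P_i$ for the set of live worlds. A *binarizing aggregator* (BA) $F$ assigns a belief set $F(\vec P)\subseteq\mathcal A$ to each profile in its domain. We identify this set with its indicator function. For vectors, $u\le v$ and $u\ll v$ mean weak and strict inequality in every coordinate.

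We use the following requirements from [19].

- **Universal Domain (UD):** $F$ is defined on all profiles. We assume this throughout.
- **Independence (IND):** each issue $A$ has a function $G_A:[0,1]^n\to\{0,1\}$ with $F(\vec P)(A)=G_A(\vec P(A))$.
- **Systematicity (SYS):** IND holds with the same $G$ for all issues. We then call $H=G^{-1}(1)$ the *acceptance region*.
- **Certainty/Zero Preservation (CP/ZP):** $A$ is believed if $\vec P(A)=\vec1$, and is not believed if $\vec P(A)=\vec0$, respectively.
- **Anonymity (AN):** permuting the individuals does not change the output.

In [19], credences are specified only on $\mathcal A$. An independent BA uses only those values, so in that setting our norms are imposed for every way of extending the credences to $W$. In place of deductive closure we introduce the following norm.

- **Collective Lockean Belief (CL):** for every $\vec P$ there are a probability function $Q$ with $Q(V(\vec P))=1$ and a number $\theta\in(0,1]$ such that $F(\vec P)=\{A\in\mathcal A:Q(A)\ge\theta\}$.

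CL implies CP and ZP. On the full agenda, it follows from deductive closure, consistency and CP: take $\theta=1$ and let $Q$ be uniform on $\bigcap F(\vec P)$.

**Definition 1 (Linear Lockean Rule).** A *weight vector* is a vector $w\ge\vec0$ with $\sum_iw_i=1$. A BA is a *linear Lockean rule* with weight vector $w$ and threshold $t\in[0,1]$ if, for all $\vec P$ and $A$,

$$
F(\vec P)(A)=\begin{cases}1&\text{if } w\cdot\vec P(A)>t,\\ 0&\text{if } w\cdot\vec P(A)<t.\end{cases}\tag{1}
$$

Ties are left unspecified. The oligarchies of [18, 19] are the linear Lockean rules with $t=1$ that resolve ties in favour of belief. The oligarchs are the individuals of positive weight.

## 3 The Linearity Result

In this section we classify the independent BAs satisfying CL on rich agendas, including their behaviour at ties.

**Definition 2 (Nested and Rich Agenda).**

1. An agenda is *nested* if it consists of the members of a chain under inclusion and their complements.
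2. An agenda is *rich* if it contains issues $A,B,C,D$ such that each of the six assignments of truth values with $1_A+1_B=1_C+1_D$ occurs at some world.

An agenda with four logically independent issues is rich, and so is the full agenda on at least six worlds. A rich agenda is not nested, because $A$ and $B$ are logically independent.

We first need a contagion lemma. It parallels the neutrality theorem for non-nested agendas in [1].

**Lemma 1.** *On a non-nested agenda, IND and CL imply SYS, and the acceptance region is upward closed.*

*Proof.* Call $A$ and $B$ *aligned* if there are worlds $\omega\in A\cap B$ and $\omega'\notin A\cup B$. Any $u\in[0,1]^n$ equals $\vec P(A)=\vec P(B)$ for a profile supported on these two worlds. Every $Q$ on these worlds has $Q(A)=Q(B)$, so CL gives $G_A=G_B$.

We show that the alignment graph is connected. Each $A$ is aligned with $B$ or with $\overline B$, since otherwise one of $A,\overline A,B,\overline B$ would be empty. Thus a connected component $\mathcal C$ meets every complementary pair. Complementation preserves alignment, so if $\mathcal C$ contains a complementary pair, it is complement-closed and equals $\mathcal A$. Otherwise, for $B,B'\in\mathcal C$, the issue $B$ is not aligned with $\overline{B'}$, which means that $B\subseteq B'$ or $B'\subseteq B$. The agenda would then be nested. This proves SYS.

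Now take distinct aligned $A,B$, say with $\omega''\in B\setminus A$. Given $u\le v$, let $P_i$ put masses $u_i$, $v_i-u_i$ and $1-v_i$ on $\omega$, $\omega''$ and $\omega'$. Every $Q$ on these worlds has $Q(A)\le Q(B)$. Hence $u\in H$ implies $v\in H$. ∎

Call $H\subseteq[0,1]^n$ a *cut* if it is upward closed, contains $\vec1$ but not $\vec0$, and both $H$ and its complement in the cube are closed under midpoints.

**Lemma 2.** *Let $H$ be a cut. Then $H$ and its complement are closed under rational convex combinations. Moreover, there are a weight vector $w$ and $t\in[0,1]$ with $w\cdot u\ge t$ on $H$ and $w\cdot u\le t$ off $H$.*

*Proof.* For the first claim it suffices to treat combinations of two points. Let $X$ be one of the two sets and $Y$ the other. Parametrize by $[0,1]$ a segment with endpoints in $X$. All its dyadic points lie in $X$.

Suppose that a rational $z$ with denominator $q$ lies in $Y$. Choose $a$ with $2^{a-1}\le q\le2^a$. Choose a dyadic $p$ so close to $z$ that $z_j=p+j(z-p)$ lies in $[0,1]$ for $0\le j\le2^a$. Since $z_0\in X$ and $z_1\in Y$, midpoint closure of $X$ gives $z_2,z_4,\dots,z_{2^a}\in Y$. Midpoint closure of $Y$ then gives $z_q\in Y$. But $z_q$ is dyadic, a contradiction.

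The set $\{x-z:x\in H,\ z\notin H\}$ is closed under midpoints and contains no vector $\le\vec0$. Its closure is therefore convex and misses the open negative orthant. Separation gives a weight vector $w$ with $w\cdot x\ge w\cdot z$ for all $x\in H$ and $z\notin H$. Put $t=\inf_{x\in H}w\cdot x$. ∎

**Theorem 1 (The Linearity Result).** *On a rich agenda, a BA satisfies IND and CL iff it satisfies SYS and its acceptance region is a cut. Every such BA is a linear Lockean rule.*

*Proof.* Assume IND and CL. By Lemma 1, CP and ZP, only midpoint closure remains to be shown. We claim that

$$
x+y\ne z+z'\qquad\text{whenever } x,y\in H \text{ and } z,z'\notin H.\tag{2}
$$

A vertex of the polytope $\{p\in[0,1]^4:p_1+p_2=p_3+p_4\}$ has at least three integer coordinates, and hence four. So this polytope is the convex hull of the six assignments in Definition 2. If $x+y=z+z'$, there is therefore a profile on six corresponding worlds that gives $A,B,C,D$ the vectors $x,y,z,z'$. CL would yield

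$$2\theta\le Q(A)+Q(B)=Q(C)+Q(D)<2\theta.$$

This proves (2). Taking $z=z'$, and then $x=y$, gives midpoint closure of $H$ and of its complement.

Conversely, let $H$ be a cut and fix a profile. Suppose first that some but not all issues are believed. Consider the zero-sum game in which the maximizer picks a live world $\omega$, the minimizer picks a believed $A$ and a non-believed $B$, and the payoff is $1_A(\omega)-1_B(\omega)$.

If the value were at most zero, some rational mixed strategy $\lambda$ would satisfy $\sum\lambda_{AB}(1_A-1_B)\le0$ on the live worlds. Taking expectations gives

$$\sum\lambda_{AB}\vec P(A)\le\sum\lambda_{AB}\vec P(B).$$

By Lemma 2 the left side is in $H$ and the right side is not, contradicting upward closure. So some $Q$ on the live worlds ranks every believed issue strictly above every non-believed one. Let $\theta$ be the least $Q$-probability of a believed issue.

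In the two remaining cases, let $Q$ be uniform on the live worlds. If all issues are believed, each has positive probability because $\vec0\notin H$, and we let $\theta$ be the least such probability. If none is believed, none has probability one because $\vec1\in H$, and we let $\theta=1$. Thus CL holds. The last assertion follows from Lemma 2. ∎

Condition (2) is a continuous version of trade robustness in voting theory [15]. For binary votes, trades between two coalitions do not suffice to characterize weighted voting. For credences, trades between two issues suffice.

The theorem also settles what happens under anonymity, and what happens if individuals binarize their credences before aggregation.

**Corollary 1.** *Let $F$ satisfy IND and CL on a rich agenda.*

1. *If $F$ satisfies AN, then (1) holds with equal weights.*
2. *If, for some $s\in(0,1)$, the verdict on each $A$ depends only on $\{i:P_i(A)\ge s\}$, then there is an individual $i$ such that $F(\vec P)=\{A:P_i(A)\ge s\}$ for all $\vec P$.*

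*Proof.* For the first part, the inequalities in Lemma 2 hold for every permutation of $w$, and hence for their average.

For the second, CP and ZP give $t=s$. If $0<w_i<1$, the set where $u_i<s$ and all other coordinates are at least $s$ contains points strictly on both sides of $w\cdot u=s$. This is impossible, so some $w_i=1$. The verdict at $u_i=s$ is the same as at $u_i=1$. ∎

Under SYS on the full agenda, the restriction to live worlds can be dropped. Call it an *improving exchange* to replace some believed issues by equally many non-believed ones, so that the number of true beliefs falls in no world of $W$ and rises in some.

**Corollary 2.** *On the full agenda with at least seven worlds, a BA satisfying SYS, CP and ZP never admits an improving exchange iff its acceptance region is a cut.*

*Proof.* For a cut, CL provides a $Q$ under which every exchange strictly lowers the expected number of true beliefs.

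Conversely, take issues $A\subsetneq B$. Any $u\le v$ can be realized as $\vec P(A)$ and $\vec P(B)$, and exchanging $A$ for $B$ is improving. So $H$ is upward closed. Next let $A,B,C,D$ realize the six assignments on six worlds, and put all other worlds in $C$ only. Exchanging $A,B$ for $C,D$ is improving, so the profile used for (2) again proves (2). ∎

## 4 The Agenda Condition for the Linearity Result

We now fix $t\in(0,1)$ and determine exactly which agendas force linearity at this threshold.

**Definition 3 ($t$-Lockean BA).** A BA is *$t$-Lockean* if $F(\vec P)=\{A:\Pi(\vec P)(A)\ge t\}$ for a map $\Pi$ from profiles to probability functions such that:

- (a) $\Pi(P,\dots,P)=P$ for every $P$;
- (b) $\Pi(\vec P)$ is supported on $V(\vec P)$;
- (c) every $\vec P$ is a limit of profiles $\vec P'$ with $V(\vec P')\subseteq V(\vec P)$ that are *tie-free*, meaning that $\Pi(\vec P')(A)\ne t$ for all issues $A$.

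Every linear pool satisfies these conditions. We do not assume that $\Pi$ is continuous or that it operates issue by issue.

**Definition 4 ($t$-singular Agenda).** An agenda is *$t$-singular* if there are a probability function $Q$ and issues $A_1,\dots,A_k$, each of probability $t$, whose indicators have a singular covariance matrix under $Q$, while no two of them have correlation $\pm1$.

A rich agenda is $t$-singular for every $t$. To see this, give a small mass $\varepsilon$ to each of the four non-constant assignments in Definition 2, mass $t-2\varepsilon$ to the all-true assignment, and the rest to the all-false assignment.

Suppose that $\mathcal A$ is $t$-singular. Choose a minimal family $A_1,\dots,A_k$ as in the definition, and let $U=\operatorname{supp}Q$. Then $k\ge3$. Moreover, there is a vector $c$, unique up to scale and with no zero entry, such that

$$
\sum_jc_j(1_{A_j}-t)=0\quad\text{on }U.\tag{3}
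$$

Consider the map $\nu\mapsto(\nu(A_1),\dots,\nu(A_k))$ on signed measures on $U$ of total mass zero. A vector $a$ annihilates its image iff $\sum_ja_j1_{A_j}$ is constant on $U$, that is, iff $a$ is a multiple of $c$. Hence:

> **(Fact)** Every $s\in\mathbb R^k$ with $c\cdot s=0$ lies in the image of this map. If $s$ is small, $\nu$ can be chosen small.

The agenda is also non-nested. Otherwise two of $A_1,A_2,A_3$ would be ordered by inclusion and, having equal probability, would be perfectly correlated.

Let $F$ be an independent $t$-Lockean BA on this agenda. By Lemma 1 it has an upward closed acceptance region $H$. By (a), $p\vec1\in H$ iff $p\ge t$. Let $Z$ be the set of boundary points of $H$ in $(0,1)^n$. Upward closure gives, for $u\in Z$,

$$
v\gg u\ \Rightarrow\ v\in H,\qquad v\ll u\ \Rightarrow\ v\notin H.\tag{4}
$$

The next lemma transfers boundary points from one issue to another.

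**Lemma 3.** *Suppose that every $P_i$ has support exactly $U$. If $\vec P(A_j)\in Z$ for all $j\ne l$, then $\vec P(A_l)\in Z$.*

*Proof.* For small $s\ne0$, use the Fact to choose $\nu$ with

$$\nu(A_l)=s,\qquad c_j\nu(A_j)=-\frac{c_ls}{k-1}\quad(j\ne l).$$

Add $\nu$ to every $P_i$. By (c), we may pass to an arbitrarily close tie-free profile $\vec P'$ on $U$. By (4), $\Pi(\vec P')(A_j)-t$ has the sign of $\nu(A_j)$ for each $j\ne l$. By (b) and (3), $\Pi(\vec P')(A_l)-t$ then has the sign of $s$.

So both $H$ and its complement come arbitrarily close to $\vec P(A_l)$. This point lies in $(0,1)^n$, because both $A_l$ and its complement meet $U$. ∎

For the converse direction we use Tucker's theorem [16]. It states that for any vectors $a_1,\dots,a_p\in\mathbb R^d$ there are $x\in\mathbb R^d$ and numbers $y_j\ge0$ such that $\sum_jy_ja_j=0$, every $a_j\cdot x\ge0$, and for each $j$ exactly one of $y_j$ and $a_j\cdot x$ is positive.

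**Theorem 2 (Agenda Condition for the Linearity Result).** *Let $t\in(0,1)$ and $n\ge2$. An agenda is $t$-singular iff for every $t$-Lockean BA satisfying IND there is a weight vector $w$ such that (1) holds whenever $\vec P(A)\in(0,1)^n$.*

*Proof of the only-if direction.* We keep the notation above.

*Step 1: the boundary is flat near $t\vec1$.* For small $d\in\mathbb R^n$, the point $t\vec1+d-s\vec1$ lies in $H$ when $s\le\min_id_i$ and outside $H$ when $s>\max_id_i$. So there is a number $f(d)$ with

$$t\vec1+d-f(d)\vec1\in Z,\qquad \min_id_i\le f(d)\le\max_id_i.$$

It is unique by (4).

Let $x,y\in\mathbb R^n$ be small. Using the Fact for each individual, perturb $Q$ to obtain a profile with all supports equal to $U$ and with

$$
\begin{aligned}
\vec P(A_1)&=t\vec1+x/c_1-f(x/c_1)\vec1,\\
\vec P(A_2)&=t\vec1+y/c_2-f(y/c_2)\vec1,\\
\vec P(A_3)&=t\vec1-\frac{x+y}{c_3}+\frac{c_1f(x/c_1)+c_2f(y/c_2)}{c_3}\vec1,
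\end{aligned}
$$

and $\vec P(A_j)=t\vec1$ for $j\ge4$. Lemma 3 gives $\vec P(A_3)\in Z$. Writing $\varphi(x)=-c_3f(-x/c_3)$, we obtain

$$\varphi(x+y)=c_1f(x/c_1)+c_2f(y/c_2).$$

Setting $y=0$, and then $x=0$, shows that the right side equals $\varphi(x)+\varphi(y)$. Thus $\varphi$ is additive and bounded near zero, and hence linear there. So $f(d)=w\cdot d$ near zero, and the bounds on $f$ make $w$ a weight vector.

Let $E=\{u\in(0,1)^n:w\cdot u=t\}$. We have shown that all points of $E$ sufficiently close to $t\vec1$ lie in $Z$.

*Step 2: all of $E$ lies in $Z$.* For $u\in E$, form a profile by Jeffrey conditionalization:

$$P_i=u_iQ(\cdot\mid A_1)+(1-u_i)Q(\cdot\mid\overline{A_1}).$$

Every $P_i$ has support $U$. We have $\vec P(A_1)=u$ and

$$\vec P(A_j)=t\vec1+\gamma_j(u-t\vec1),\qquad \gamma_j=Q(A_j\mid A_1)-Q(A_j\mid\overline{A_1}).$$

All the indicators have variance $t(1-t)$, so $\gamma_j$ is the correlation of $A_j$ with $A_1$. Choose $\gamma\in(0,1)$ with $|\gamma_j|\le\gamma$ for all $j\ne1$. For these $j$, the point $\vec P(A_j)$ lies in $E$, and its distance from $t\vec1$ is at most $\gamma$ times that of $u$.

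By Lemma 3, if $Z$ contains the points of $E$ within distance $R$ of $t\vec1$, it contains those within distance $R/\gamma$. Iteration gives $E\subseteq Z$.

Finally, let $v\in(0,1)^n$. If $w\cdot v>t$, moving $v$ towards $\vec0$ reaches a point $u\in E$ with $u\ll v$. If $w\cdot v<t$, moving it towards $\vec1$ reaches a point $u\in E$ with $u\gg v$. Now (1) follows from (4).

*Proof of the if direction.* Suppose that $\mathcal A$ is not $t$-singular. For $\eta>0$, define

$$\psi(u)=(u_1-u_2)^3,\qquad h(u)=\frac1n\sum_iu_i-t+\eta\psi(u).$$

Let $F$ believe $A$ iff $h(\vec P(A))\ge0$. This BA is independent. Since $h(u+s\vec1)=h(u)+s$, condition (1) on the open cube would force $h(u)=w\cdot u-t$ near $t\vec1$, which is false. It remains to show that $F$ is $t$-Lockean for small $\eta$.

Fix a non-empty $V\subseteq W$ and a set $Bel\subseteq\mathcal A$. Put $s_A=1$ for $A\in Bel$ and $s_A=-1$ otherwise. Apply Tucker's theorem in $\mathbb R^V$ to the unit vectors and the vectors $s_A(1_A-t)$. We obtain a measure $x$ on $V$ with support $U$, a set $T\subseteq\mathcal A$, and positive numbers $\kappa$ and $c_A$ ($A\in T$) such that

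$$
\sum_{A\in T}c_As_A(1_A-t)\ \text{ is } 0 \text{ on } U \text{ and at most } -\kappa \text{ on } V\setminus U.\tag{5}
$$

Moreover, $s_A\bigl(x(A)-t\,x(V)\bigr)$ is zero for $A\in T$ and positive for $A\notin T$.

There are finitely many pairs $(V,Bel)$. Choose $\eta$ so that $6n\eta\sum_{A\in T}c_A<\kappa$ for all of them.

Now take any profile, and use the data for $V=V(\vec P)$ and $Bel=F(\vec P)$. Let $\bar P=\frac1n\sum_iP_i$, and put

$$\Sigma=\sum_{A\in T}c_As_Ah(\vec P(A)).$$

Every term of this sum is non-negative. If $U=\emptyset$, then (5) and $|\psi|\le1$ give $\Sigma<0$, which is impossible. So $x$ can be normalized to a probability function $Q^*$ on $U$. The issues in $T$ have probability $t$ under $Q^*$.

Divide $T$ into classes of issues with correlation $\pm1$ under $Q^*$, and choose a representative of each. If $B$ represents $A$, then $1_A-t=\sigma_A(1_B-t)$ on $U$ for a sign $\sigma_A$. The negative sign occurs only when $t=1/2$ and $A$ agrees with $\overline B$ on $U$.

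Since $\mathcal A$ is not $t$-singular, the functions $1_B-t$ of the representatives are linearly independent on $U$. By (5), $\sum c_As_A\sigma_A=0$ within each class.

The function $\psi$ is 6-Lipschitz for the maximum norm, and $\psi(\vec1-u)=-\psi(u)$. Therefore

$$|\psi(\vec P(A))-\sigma_A\psi(\vec P(B))|\le6\max_iP_i(V\setminus U)\le6n\bar P(V\setminus U).$$

Summing over the classes and using (5), we obtain

$$\Sigma\le\Bigl(-\kappa+6n\eta\sum_{A\in T}c_A\Bigr)\bar P(V\setminus U)\le0.$$

Hence $h(\vec P(A))=0$ for every $A\in T$, and all these issues are believed. It follows that $F(\vec P)=\{A:Q^*(A)\ge t\}$, and that $Q^*$ has no ties unless some $h(\vec P(A))$ vanishes.

Define $\Pi(P,\dots,P)=P$, and $\Pi(\vec P)=Q^*$ at all other profiles. Then $\Pi$ represents $F$ and satisfies (a) and (b). On the profiles supported on any given $V$, each $h(\vec P(A))$ is a polynomial. It is non-zero at a unanimous point mass, so its zero set is nowhere dense. This gives (c). ∎

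The new agenda condition is incomparable with those in [19]. Four logically independent issues and their complements form an agenda that is not blocked, but is $t$-singular for every $t$.

In the other direction, the full agenda on three worlds is path-connected and even-negatable, but it is $t$-singular only for $t\in\{1/3,2/3\}$. Indeed, a singular family must use one issue from each complementary pair. Each world then has probability $t$ or $1-t$, which forces $Q$ to be uniform. At every other threshold, this agenda admits a nonlinear rule, although three worlds suffice for McConway's theorem. So linearity of verdicts is not a consequence of the known results on linear pooling.

## 5 The Accuracy Result

The preceding results rely on a sharp threshold. We now obtain a robust conclusion from strict accuracy dominance. We assume UD and IND, but no collective credence, unanimity condition, monotonicity or measurability.

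Fix $t\in(0,1)$. The *accuracy* of a belief set at a world is

$$S(Bel,\omega)=\sum_{A\in Bel}\bigl(1_A(\omega)-t\bigr).$$

**Definition 5 (Sure Loss).** The *sure loss* of a BA is

$$L(F)=\sup_{\vec P}\ \max_{Bel\subseteq\mathcal A}\ \min_{\omega\in V(\vec P)}\bigl[S(Bel,\omega)-S(F(\vec P),\omega)\bigr].$$

We call $F$ *undominated* if $L(F)=0$.

Thus an undominated group never holds beliefs that all its members are certain are less accurate than one particular alternative.

**Definition 6 (Margin and Deviation).** Let $F$ satisfy IND. The *margin* of the verdict $G_A(u)$ is $u-t\vec1$ if $G_A(u)=1$, and $t\vec1-u$ otherwise. For a weight vector $w$, the *deviation* $e_A(w)$ is the supremum of $-w\cdot m$ over the margins $m$ of verdicts on $A$.

The $i$th coordinate of a margin is the accuracy that individual $i$ expects to lose if the verdict is reversed. We have $0\le e_A(w)\le1$, and (1) holds whenever $|w\cdot\vec P(A)-t|>e_A(w)$.

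Let $M_A$ be the closure of the set of margins of verdicts on $A$ or on $\overline A$. For a list of issues, define

$$\beta(A_1,\dots,A_k)=\max_{m_j\in M_{A_j}}\ \min_{i\in N}\Bigl(-\sum_jm_j\Bigr)_i.$$

Since $\vec0\in M_A$, the function $\beta$ is non-negative and does not decrease when a list is extended. It is superadditive under concatenation, and is at most the length of the list.

The next lemma turns unanimously expected gains into sure gains. It uses systematic sampling [9].

**Lemma 4.** *If $A_1,\dots,A_k$ are logically independent, then $\beta(A_1,\dots,A_k)\le L(F)+1$.*

*Proof.* By continuity, it suffices to consider actual margins $m_j=s_j(u^j-t\vec1)$ of verdicts on issues $B_j\in\{A_j,\overline{A_j}\}$. Here $s_j=1$ for belief and $s_j=-1$ for non-belief. Let $E_j=B_j$ if $s_j=1$, and $E_j=\overline{B_j}$ otherwise.

Fix an individual $i$. Let $p_j$ be the probability of $E_j$ that corresponds to $P_i(B_j)=u^j_i$. Place half-open intervals of lengths $p_1,\dots,p_k$ end to end on the real line. Draw $\xi$ uniformly from $[0,1)$, and declare $E_j$ true iff its interval meets $\xi+\mathbb Z$. By logical independence, this distribution is realized by some $P_i$ on $W$.

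Each $E_j$ has probability $p_j$, and the number of true $E_j$ never exceeds its expectation by more than one. That number differs from $\sum_js_j(1_{B_j}-t)$ by a constant. Hence

$$\sum_js_j(1_{B_j}-t)\le\Bigl(\sum_jm_j\Bigr)_i+1\quad\text{on }\operatorname{supp}P_i.$$

By IND, the resulting profile produces the specified verdicts. Reversing them gains at least $\min_i(-\sum_jm_j)_i-1$ at every live world. ∎

To obtain a bound independent of $n$, we use the theorem of Kalton and Roberts [8]. It states that if $g:2^N\to\mathbb R$ satisfies $g(\emptyset)=0$ and $|g(I\cup J)-g(I)-g(J)|\le\varepsilon$ for all disjoint $I,J$, then some additive set function is uniformly within $45\varepsilon$ of $g$.

Put $\rho=\min(t,1-t)/2$ and $r=\lceil2/\rho\rceil$, so that $r\ge8$. The next lemma shows that $r$ issues determine weights against which every other issue can be measured.

**Lemma 5.** *For every list $R=(B_1,\dots,B_r)$ of issues there is a weight vector $w$ such that $e_A(w)\le557r\,\beta(R,A)$ for every issue $A$.*

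*Proof.* Let $\delta=\beta(R)$. If $\delta\ge\rho$, the claim follows from $e_A(w)\le1$. Assume that $\delta<\rho$.

*Step 1: the thresholds are nearly additive.* For $x\in[0,\rho]^n$ and $s\in[-\rho,2\rho]$, the point $t\vec1+x-s\vec1$ lies in the unit cube. No margin for $B_l$ has all its coordinates below $-\delta$. So $G_{B_l}$ equals $1$ at this point when $s<\min_ix_i-\delta$, and equals $0$ when $s>\max_ix_i+\delta$.

Let $f_l(x)$ be the supremum of the values of $s$ that give verdict $1$. Then

$$
\min_ix_i-\delta\le f_l(x)\le\max_ix_i+\delta,\qquad \pm\bigl(x-f_l(x)\vec1\bigr)\in M_{B_l}.\tag{6}
$$

If a signed sum of such vectors, with distinct indices $l$, equals $a\vec1$, then $|a|\le\delta$. Thus, for distinct $l,l',l''$,

$$|f_l(x)-f_{l'}(x)|\le\delta,\qquad|f_l(x)+f_{l'}(y)-f_{l''}(x+y)|\le\delta.$$

In particular, $f=f_1$ satisfies

$$
|f(x)+f(y)-f(x+y)|\le3\delta\quad\text{whenever }x,y,x+y\in[0,\rho]^n.\tag{7}
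$$

*Step 2: they are nearly linear.* Apply the Kalton–Roberts theorem to $I\mapsto f(\rho1_I)$, with its value at $\emptyset$ reset to zero. Since $|f(\vec0)|\le\delta$, we obtain $v\in\mathbb R^n$ with

$$|f(\rho1_I)-v\cdot\rho1_I|\le135\delta\quad\text{for all }I\subseteq N.$$

Let $D=\sup_x|f(x)-v\cdot x|$, which is finite by (6). Every $x\in[0,\rho]^n$ is the midpoint of $\rho1_I$ and some $x'\in[0,\rho]^n$: take $I=\{i:x_i\ge\rho/2\}$. Three applications of (7) give

$$\Bigl|f(x)-\tfrac12f(\rho1_I)-\tfrac12f(x')\Bigr|\le6\delta.$$

Hence $D\le6\delta+(135\delta+D)/2$, so $D\le147\delta$.

By (6), the negative entries of $v$ have total absolute value at most $136\delta/\rho$, and $|\sum_iv_i-1|\le136\delta/\rho$. Delete the negative entries and normalize, choosing any weight vector if nothing remains. This gives a weight vector $w$ with $\|w-v\|_1\le408\delta/\rho$. Consequently,

$$
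|f_l(x)-w\cdot x|\le(1+147+408)\delta=556\delta\quad\text{for all }l\text{ and }x.\tag{8}
$$

*Step 3: the weights apply to $A$.* For $m\in M_A$, put $x=(\vec1-m)/r$, which lies in $[0,\rho]^n$. Then

$$m+\sum_{l=1}^r\bigl(x-f_l(x)\vec1\bigr)=\Bigl(1-\sum_lf_l(x)\Bigr)\vec1.$$

By (6), $\sum_lf_l(x)-1\le\beta(R,A)$. By (8), $\sum_lf_l(x)\ge1-w\cdot m-556r\delta$. Therefore

$$-w\cdot m\le\beta(R,A)+556r\delta\le557r\,\beta(R,A).\qquad∎$$

**Theorem 3 (The Accuracy Result).** *Let $t\in(0,1)$, $r=\lceil4/\min(t,1-t)\rceil$ and $C_t=1116\,r(r+1)$. Let $F$ be a BA satisfying IND.*

1. *For any logically independent issues $A_1,\dots,A_k$, there is a single weight vector $w$ such that*
$$\sum_{j=1}^k\bigl(e_{A_j}(w)+e_{\overline{A_j}}(w)\bigr)\le C_t\,\bigl(L(F)+1\bigr).$$
2. *For every weight vector $w$, we have $L(F)\le\sum_{A\in\mathcal A}e_A(w)$.*

*In particular, if the agenda consists of logically independent issues and their complements, then*

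$$L(F)\ \le\ \min_w\sum_{A\in\mathcal A}e_A(w)\ \le\ C_t\,\bigl(L(F)+1\bigr).$$

*Proof.* For the first part we may assume $k>r$, since every deviation is at most one. Order the $k$ issues uniformly at random, and form

$$q=\Bigl\lfloor\frac{k}{r+1}\Bigr\rfloor\ge\frac{k-r}{r+1}$$

disjoint blocks of size $r+1$. By Lemma 4 and the properties of $\beta$, their $\beta$-values sum to at most $L(F)+1$. So a uniformly random block has expected value at most $(L(F)+1)/q$.

A random block consists of a random set of $r$ issues and one further random issue. Hence some set $R$ of $r$ issues satisfies

$$\sum_{A_j\notin R}\beta(R,A_j)\le\frac{k-r}{q}\bigl(L(F)+1\bigr)\le(r+1)\bigl(L(F)+1\bigr).$$

Take the weight vector given by Lemma 5 for $R$. Note that $\beta(R,A)=\beta(R,\overline A)$, and that the issues in $R$ and their complements contribute at most $2r$. The total deviation is therefore at most

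$$2r+1114\,r(r+1)\bigl(L(F)+1\bigr)\le C_t\bigl(L(F)+1\bigr).$$

For the second part, the probability function $\sum_iw_iP_i$ is supported on the live worlds. Under it, reversing the verdict on $A$ has expected gain at most $e_A(w)$. A gain guaranteed at every live world cannot exceed the expected gain. ∎

For an undominated BA, the theorem says that among any logically independent issues, at most $C_t/\varepsilon$ can deviate by more than $\varepsilon$ from the common linear rule. It also has consequences for logically interconnected issues.

**Corollary 3.** *Let $F$ be undominated and satisfy IND.*

1. *If $F$ satisfies SYS and the agenda contains $k$ logically independent issues, then some weight vector has $e_A(w)\le C_t/(2k)$ for every issue $A$.*
2. *On the full agenda, some weight vector has average deviation at most $C'_t/\log|W|$, where $C'_t$ depends only on $t$.*

*Proof.* The first part follows because all issues have the same deviation under SYS.

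For the second, put $k=\lfloor\frac12\log_2|W|\rfloor$. By enlarging $C'_t$, we may assume $k>r$. Draw $k$ issues independently and uniformly. A union bound over truth-value assignments shows that they fail to be logically independent with probability at most

$$2^k(1-2^{-k})^{|W|}\le p:=\sqrt{|W|}\,e^{-\sqrt{|W|}}.$$

Excluding $\emptyset$ and $W$ from the draw can only lower this probability. Splitting into blocks as before shows that a random list of $r+1$ issues has expected $\beta$-value at most $1/\lfloor k/(r+1)\rfloor+(r+1)p$. Fix the first $r$ issues so that the conditional expectation obeys the same bound, and apply Lemma 5. ∎

The order $1/k$ in the first part cannot be improved in general. If $t=a/b$ is rational, a positive sure loss is at least $1/b$. On $k$ logically independent issues and their complements, apply the threshold $t+1/(4bk)$ to a linear pool. The total deviation is $1/(2b)$, so this BA is undominated by Theorem 3. Yet unanimous profiles show that each deviation is at least $1/(4bk)$ for every weight vector.

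## 6 Discussion

Table 1 places the results beside the oligarchy theorem. Every row assumes UD and IND.

| Requirement | Agenda | Conclusion |
|---|---|---|
| Deductive closure, CP, ZP [19] | Path-connected and even-negatable (exact for $n\ge3$) | Oligarchy |
| CL (Theorem 1) | Rich | Linear Lockean rule |
| SYS, CP, ZP, no improving exchange (Corollary 2) | Full, with at least seven worlds | Linear Lockean rule |
| $t$-Lockean (Theorem 2) | $t$-singular (exact) | Linear Lockean at non-extreme credences |
| Undominated (Theorem 3) | Logically independent issues and their complements | Total deviation at most $C_t$ |

*Table 1: Norms, agenda conditions and the resulting rules.*

On a full agenda with at least six worlds, the oligarchies belong to a larger family. The Lockean norm already forces a fixed weighted average. Deductive closure then forces the threshold to be one. A group that gives up closure can lower its threshold and may still remain consistent: by the union bound, it suffices that $t>1-1/\ell$, where $\ell$ is the largest size of a minimally inconsistent subset of the agenda.

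The results also bear on the search for new procedures proposed in [19]. On rich agendas, no independent procedure satisfying CL differs from linear pooling followed by a threshold, except at ties. In particular, voting on thresholded individual beliefs satisfies CL only if it is dictatorial. Without CL, Theorem 3 shows that a large total departure from linearity on logically independent issues produces, at some profile, a proportional loss of accuracy of which every member is certain.

Three questions remain open here. First, apart from Corollary 2, our norms use the worlds that the members consider possible. We do not know the exact agenda condition when the collective credence may give weight to worlds that everyone excludes. Second, we have not classified the rules that are merely consistent. Third, all our results retain independence, so they leave room for premise-based and distance-based procedures.
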